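# The Boon of Heterogeneity in Swarming-based Live Streaming: A Threshold Theorem for Expanders with a Fixed Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** KhudaBukhsh et al. proposed that well-connected peers request the newest missing chunk (LDF) while the others request the most urgent one (EDF). We analyse the underlying Markov chain without a mean-field closure, when the server stays attached to one peer, the source, and every link has rate $\varsigma<1$ relative to the stream.

On large bounded-degree graphs with no short cycle through the source, both pure strategies fail at every buffer length. Pure EDF loses almost the whole stream, and pure LDF loses a constant fraction of it. On spectral expanders with comparable degrees and enough total bandwidth per peer, a mixture can make the loss vanish as the buffer grows. It suffices that the source have slightly more than $\varsigma^{-1}\log(1/\varsigma)$ LDF neighbours and one EDF neighbour, each lying in a subgraph of its own kind with large minimum degree. Without short cycles through the source, this number is also necessary to first order as $\varsigma\to0$.

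For $M$ peers and a fixed target loss, a buffer of length $O(M\log M)$ suffices. If EDF peers skip the $\lceil\log_2M\rceil$ newest chunks, the optimal order $O(\log M)$ suffices.

## 1 Introduction

A peer in a live streaming swarm fills a finite buffer by pulling chunks from a few neighbours. Under *latest deadline first* (LDF) it takes the newest chunk on offer, and under *earliest deadline first* (EDF) the one closest to playback. KhudaBukhsh, Rückert, Wulfheide, Hausheer and Koeppl [9] proposed the strategy SchedMix, in which peers of high degree play LDF and the rest play EDF. They called the resulting gain the "boon of heterogeneity".

Their evidence consists of a mean-field recursion and simulations. The Markov chain behind both was left unsolved. In the recursion, pure LDF reaches any target continuity once the buffer is long enough, so mixing appears to offer only a quantitative gain.

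We show that in the chain itself, mixing can achieve what neither pure strategy achieves with any buffer. Throughout, the server stays attached to one peer and a single link is slower than the stream. The contribution has three parts.

1. **An obstruction (Result 1).** Consider large bounded-degree graphs with no short cycle through the source, and let the source have $\ell$ LDF neighbours. If it has no EDF neighbour, or if $(1-\varsigma)^\ell>\varsigma$, the loss is at least $(1-\varsigma)^\ell-o(1)$ for every buffer length.
2. **A near converse on expanders (Result 2).** Suppose that degrees are comparable, that each peer has enough total bandwidth, and that the relevant neighbours of the source lie in subgraphs of their own kind with large minimum degree. Then $e^{-(1-\eta)\varsigma\ell}<\varsigma$ and one EDF neighbour make the loss vanish as the buffer grows. Here $\eta>0$ is arbitrary, and the bandwidth required depends on it.
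3. **A phase transition for SchedMix (Result 3).** On two-degree random graphs the two bounds meet as $\varsigma\to0$. Above the threshold, SchedMix has vanishing loss and both pure strategies fail. Below it, SchedMix is strictly worse than pure LDF for long buffers.

The logarithmic buffer bound in Result 2 needs a request window for EDF peers. For unrestricted EDF we prove the same threshold with a buffer of order $M\log M$.

Section 2 describes the model. Sections 3 and 4 prove the two bounds. Sections 5 and 6 apply them to the two-degree system and to the game considered in [9]. Related work and a discussion follow, and three lemmas are proved in the Appendix.

## 2 Model

Logarithms are natural unless marked otherwise, and $\|\cdot\|$ is the Euclidean or operator norm.

### 2.1 The approach

The behaviour of the system is decided at the source. LDF neighbours download fresh chunks without coordination, so they duplicate some and miss others. The missed chunks have density $(1-\varsigma)^\ell$.

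EDF neighbours fall behind until the network has supplied them with the other chunks. They then spend their links to the source on the missed chunks alone. They all request these in the same order, so together they repair at the rate $\varsigma$ of one link.

The threshold compares these two rates. The main work is to show that the rest of the network carries both flows, although many chunks compete for each link.

### 2.2 The network

Let $G$ be a simple graph on $V\cup\{s\}$, where $s$ is the source and $V$ is a set of $M$ peers.

Let $K\ge1$. A set $H\subseteq V$ is *robust* if each of its members has at least $d/K$ neighbours in $H$. We call $G$ a *$(K,d)$-expander* if all degrees are at most $Kd$, the set $V$ is robust, and the adjacency matrix $A$ of $G-s$ satisfies

$$\|A-W\|\le K\sqrt d\quad\text{for some matrix }W\text{ with entries in }\Big[\frac d{KM},\frac{Kd}M\Big].\tag{1}$$

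Section 5 verifies this for two-degree random graphs.

### 2.3 The peer-to-peer communication system

Chunk $z\in\{0,1,\dots\}$ appears at time $z$ and expires at time $z+n$, where $n$ is the buffer length. In between it is *live*, with age $t-z$ at time $t$. The source holds every live chunk, and all other buffers start empty.

For each peer $u$ and each neighbour $v$ of $u$, the *link* $v\to u$ has an independent Poisson clock of rate $\varsigma\in(0,1)$. When it rings, $u$ looks at the live chunks that $v$ holds and $u$ lacks.

- An LDF peer downloads the newest of them.
- An EDF peer downloads the oldest of them, provided its age is at least $\sigma$.

We consider $\sigma=0$ and $\sigma=a$, where $a:=\lceil\log_2M\rceil$. The case $\sigma=0$ is the system of [9] with unit-time shifts and server breakage probability $\varepsilon=0$. The case $\sigma=a$ adds a request window. The full-stack implementation in [9] also confines EDF requests to the playback end of the buffer.

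The *loss* is one minus the playback continuity:

$$\operatorname{loss}=\lim_{N\to\infty}\frac1{NM}\sum_{z<N}\mathrm E\,\#\{u\in V:u\text{ never receives }z\}.$$

The limit exists because the buffer contents at integer times form a finite Markov chain.

If all degrees are at most $D$, comparison with a Yule process shows that a chunk spreads from $s$ to at most $e^{\varsigma Dt}$ vertices in time $t$, in expectation. Thus any strategy with loss at most $1/2$ needs $n\ge\log(M/2)/(\varsigma D)$.

## 3 Pure strategies and the bottleneck at the source

Let $\ell$ be the number of LDF neighbours of $s$.

**Result 1.** *Fix $\varsigma\in(0,1)$, $D$ and $\zeta>0$. There is an $R$ with the following property. Suppose that $G$ has maximum degree at most $D$, that $M\ge R$, and that no cycle of length at most $R$ passes through $s$. If $s$ has no EDF neighbour, or if $(1-\varsigma)^\ell>\varsigma$, then*

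$$\operatorname{loss}\ge(1-\varsigma)^\ell-\zeta$$

*for every $n$ and either value of $\sigma$.*

In particular, pure EDF has loss at least $1-\zeta$, and pure LDF has loss at least $(1-\varsigma)^{\deg s}-\zeta$.

We use the ballot theorem [14]: a Poisson process $N$ of rate $\varsigma<1$ satisfies $N(0,t]\le t$ for all $t>0$ with probability $1-\varsigma$.

*Proof.* Put $\rho=(1-\varsigma)^\ell$. We consider the chunks $z<N$. The *density* of a set of them is its expected size divided by $N$, as $N\to\infty$. We will choose a large integer $b$ first and $R$ afterwards. Write $N_w$ for the clock of $s\to w$.

A chunk is *released* when it is first downloaded from $s$. A *crossing* in a time interval is a path in $G-s$ between two distinct neighbours of $s$ whose links ring in order during the interval. Such a path has at least $R-1$ links. An interval of length $b$ therefore contains a crossing with probability at most

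$$\chi=D^R(\varsigma b)^{R-1}/(R-1)!,$$

which tends to zero as $R\to\infty$. Suppose an interval has no crossing. If a chunk is released during the interval and a neighbour $w$ of $s$ acquires it during the interval, then $w$ downloads it directly from $s$.

*Step 1: chunks missed by LDF.* Call a chunk an *orphan* if no LDF neighbour ever downloads it from $s$. Let $\xi_z$ indicate that $N_w(z,z+t]\le t$ for all $t>0$ and all LDF neighbours $w$. The sequence $(\xi_z)$ is stationary and ergodic with mean $\rho$.

If an LDF neighbour $w$ downloads $z$ from $s$ at time $z+t$, it already holds $z+1,\dots,z+\lfloor t\rfloor$.

- If $t<b$, either there is a crossing in $[z,z+b]$, or $N_w(z,z+t]\ge\lfloor t\rfloor+1$ and so $\xi_z=0$.
- If $t\ge b$, then $w$ holds the $b$ newest chunks. The preceding $b$ time units then contain a crossing or at least $b$ rings of $N_w$.

Downloads of the second kind occur at total rate at most $D(\chi+\mathrm P(\mathrm{Po}(\varsigma b)\ge b))$. Hence the non-orphans with $\xi_z=1$ have density at most

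$$\chi_1=\chi+D\big(\chi+\mathrm P(\mathrm{Po}(\varsigma b)\ge b)\big).$$

This can be made arbitrarily small. If $s$ has no EDF neighbour, orphans are never released and the proof is complete. From now on assume $\rho>\varsigma$.

*Step 2: the repair rate.* Call an orphan $z$ *rescued* if its release time $r(z)$ is at most $z+n-b$. The EDF peer that releases it holds every older live chunk. In particular, rescues occur in increasing order of index.

Let $X_j$ count the rescues in the time block $[jb,(j+1)b)$. A chunk rescued in a block stays live to the end of that block. So the peer making the last rescue holds every chunk rescued in the block. In the absence of a crossing, it downloaded all of them from $s$, and $X_j\le\max_wN_w[jb,(j+1)b)$. Crossings are independent of the clocks $N_w$, so

$$\mathrm E(X_j-\varsigma b)_+\le D\sqrt b+Db\chi.$$

Let $O_j$ count the orphans $z$ with $z+n-b$ in block $j$, and put

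$$\Delta_j=(X_j-\varsigma b)_++(\rho b-O_j)_+.$$

Summing over the blocks that meet $[0,N+n]$ gives

$$\limsup_{N\to\infty}\frac1N\sum_j\mathrm E\Delta_j\le\frac D{\sqrt b}+D\chi+\mathrm E\Big|\frac1b\sum_{z<b}\xi_z-\rho\Big|+\chi_1.\tag{2}$$

By the ergodic theorem, the right side can be made arbitrarily small, uniformly in $n$.

*Step 3: almost all repairs come too late.* For each rescued $z$ put $I(z)=[r(z),z+n-b]$, and consider the connected components of the union of these intervals.

Suppose $y$ is an orphan with $y+n-b\in I(z)$. Then $y\le z$ and $y$ is live at time $r(z)$, so $r(y)\le r(z)$. Thus $y$ is rescued, and $I(y)$ lies in the same component as $I(z)$. For any component, therefore, the sum of $O_j$ over the blocks inside it is at most the sum of $X_j$ over the blocks meeting it.

Call a component *long* if its length $T$ is at least $b'=8b/(\rho-\varsigma)$. For such a component,

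$$\sum_{\text{blocks meeting it}}\Delta_j\ge\rho(T-2b)-\varsigma(T+2b)\ge\tfrac12(\rho-\varsigma)T.$$

A block meets at most two long components, and a long component contains at most $2T$ integers. If an orphan $z$ is released by time $z+n-b-b'$, the integer $z+n-b$ lies in a long component. The number of such orphans is therefore at most $8\sum_j\Delta_j/(\rho-\varsigma)$.

By (2) and Step 1, we can choose $b$ and $R$ so that the chunks not released by time $z+n-b-b'$ have density at least $\rho-\zeta/2$. Given that it is not released by that time, a chunk reaches at most $e^{\varsigma D(b+b')}$ peers in expectation. This is less than $\zeta M/2$ when $R$ is large. ∎

**Remark.** The lost chunks are lost to all but a bounded expected number of peers. For large $M$, the same bound therefore holds for the average loss within any class containing a fixed fraction of the peers.

## 4 Mixed strategy: SchedMix

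The next result allows any assignment of LDF and EDF to the peers. Let $L$ be a robust set of LDF peers, and let $\ell_*$ be the number of neighbours of $s$ in $L$. For constants $C,c>0$ write

$$\operatorname{err}=\begin{cases}C\exp(-cn/\log M),&\sigma=a,\\ C\,2^M\exp(-cn/\log M),&\sigma=0.\end{cases}$$

**Result 2.** *For every $K\ge1$ and $\eta\in(0,1)$ there is a $\Lambda$ with the following property. Let $\varsigma\in(0,1)$ and $\varsigma d\ge\Lambda$. There are $C,c>0$, depending only on $K,\eta,\varsigma,d$, such that on every $(K,d)$-expander with $M\ge C$, and with $\rho=e^{-(1-\eta)\varsigma\ell_*}$:*

*(a) $\operatorname{loss}\le\rho+\operatorname{err}$.*

*(b) If $\rho<\varsigma$ and $s$ has a neighbour in a robust set of EDF peers, then $\operatorname{loss}\le\operatorname{err}$.*

**Interpretation.** Under (b) with $\sigma=a$, loss $\zeta\le1/2$ is attained with $n=O(\log M\cdot\log(1/\zeta))$. By Section 2.3, the dependence on $M$ is optimal. For the value $\varsigma=1/4$ simulated in [9], Result 1 rules out $\ell\le4$. Result 2 shows that $\ell_*\ge6$ suffices, under its other hypotheses with $d$ large enough.

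### 4.1 Three lemmas

Put $\beta=1/(16K^2)$ and $\theta=64K^4/d$. Choose $B\ge8$ with $2e^{-B/16}\le\eta/20$, and set

$$\delta=\min\{\eta\beta/5,\ 1/(16K^4B)\}.$$

We take $\Lambda$ sufficiently large in terms of $K$ and $\eta$. Both $\varsigma d$ and $d$ are at least $\Lambda$.

We may assume $\ell_*\ge1$. We may also assume that $M$ and $n/\log M$ exceed any constant depending on $K,\eta,\varsigma,d$, since the result is otherwise obtained by increasing $C$. Put

$$\rho_0=e^{-(1-\eta/2)\varsigma\ell_*}<\rho,\qquad m=\lfloor n/10\rfloor.$$

For $S\subseteq V$, let $\Gamma(S)$ be the set of peers with at least $d/(4K)$ neighbours in $S$.

**Lemma 1 (expansion).** *Let $S\subseteq V$, and let $H$ be robust.*

1. *If $|S|\le2\beta M$, then $|\Gamma(S)|\le\theta|S|$.*
2. *$\|A\mathbf 1_S\|^2\le2K^2(d+d^2|S|/M)|S|$.*
3. *If $S\subseteq H$ and $|H\setminus S|\ge\delta M$, at least $\delta d|S|/(2K)$ edges join $S$ to $H\setminus S$.*
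4. *Each $v\in H$ is within distance $a$, in $G[H]$, of more than $2\beta M$ members of $H$.*

**Lemma 2 (seeding).** *For each chunk $z$ there is a random set $\mathcal C_z\subseteq V$, determined by the rings in $(z,z+a]$, whose members hold $z$ at time $z+a$. It has the following properties.*

1. *If $\sigma=a$, then $\mathrm P(|\mathcal C_z|\le\delta M)\le\rho_0$.*
2. *If $\sigma=0$, then $\mathrm P(\mathcal C_z\subseteq U)\le\rho_0$ for every fixed $U\subseteq V$ with $|U|\le\delta M$.*

**Lemma 3 (completion).** *Let either $H=V$ and $\sigma'=\sigma$, or $H$ be a robust set of EDF peers and $\sigma'=0$. Let $t_0$ be an integer, and let $J$ be a set of chunks that are live and have age at least $\sigma$ throughout $[t_0,t_0+m]$. Condition on any history in which at least $\delta M$ members of $H$ hold some chunk of $J$ at time $t_0$. Then the expected number of members of $H$ holding no chunk of $J$ at time $t_0+m$ is at most $Me^{-2n/(\sigma'+1)}$.*

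The proofs are in the Appendix.

### 4.2 Proof of Result 2

Call an event *likely* if its failure probability is bounded by an expression of the form $\operatorname{err}$. A bounded intersection of likely events is likely. Since $n/\log M$ is large, a failure probability $Mn\,e^{-c'n}$ with fixed $c'>0$ is also of this form.

Put $T=\lfloor\varsigma n/100\rfloor$, and fix a small $\gamma>0$ independent of $M$ and $n$. A *block* is a set of $T$ consecutive chunks.

*Step 1: the first pass.* Let $I$ be a block with last element $z_1$. We claim that the following event is likely:

$$\text{at time }z_1+a+m,\text{ all but }\gamma M\text{ peers lack at most }(\rho_0+2\gamma)T\text{ chunks of }I.\tag{3}$$

The sets $\mathcal C_z$ with $z$ in one residue class modulo $a$ are independent. Apply Hölder's inequality across the classes and Hoeffding's bound within them [8]. For either failure event in Lemma 2, with $U$ fixed, the number of failures in $I$ exceeds $(\rho_0+\gamma)T$ with probability at most $e^{-2\gamma^2T/a}$.

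Suppose $\sigma=a$. Apply Lemma 3 at time $z_1+a$, with $H=V$, to each chunk $z\in I$ with $|\mathcal C_z|>\delta M$. By Markov's inequality, it is likely that these chunks account for at most $\gamma^2TM$ missing peer–chunk pairs at time $z_1+a+m$. Then at most $\gamma M$ peers lack more than $\gamma T$ of them, which gives (3).

Suppose $\sigma=0$. Union bounds over at most $2^M$ sets $U$ and $2^T$ sets $J$ show that both of the following are likely.

- For every $U$ with $|U|\le\delta M$, at most $(\rho_0+\gamma)T$ chunks $z\in I$ have $\mathcal C_z\subseteq U$.
- For every $J\subseteq I$, if at least $\delta M$ peers hold a chunk of $J$ at time $z_1+a$, then every peer does at time $z_1+a+m$.

Fix a peer, and let $J$ be the set of chunks of $I$ that it lacks at time $z_1+a+m$. By the second statement, $U=\bigcup_{z\in J}\mathcal C_z$ has fewer than $\delta M$ members. By the first, $|J|\le(\rho_0+\gamma)T$. This proves (3).

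It follows that $\operatorname{loss}\le\rho_0+3\gamma+\operatorname{err}$. Taking $3\gamma\le\rho-\rho_0$ proves (a).

*Step 2: a common set of holes.* Now assume the hypotheses of (b), and let $F$ be the robust EDF set. Lemma 1(4) gives $|F|>2\beta M$. Since $\rho<\varsigma$, we have

$$\varsigma\ell_*\ge\max\{\varsigma,\log(1/\varsigma)\}>1/2.$$

Hence $\rho_0\le\rho e^{-\eta/4}<(1-\eta/10)\rho$.

Call $z\in I$ a *hole* if fewer than $\delta M$ members of $F$ hold it at time $z_1+a+m$. A hole is missing from at least $(1-\eta/10)|F|$ members. On the event (3), at most $(\rho_0+2\gamma+\gamma/(2\beta))|F|T$ pairs in $F\times I$ are missing. For small $\gamma$, the block therefore has at most $\rho T$ holes.

Apply Lemma 3 with $H=F$ to each of the other chunks. Put $n_1=\lfloor n/2\rfloor$, so that $T+a+2m\le n_1$. It is then likely that

$$I\text{ has at most }\rho T\text{ holes, and all of }F\text{ holds every other }z\in I\text{ at time }z+n_1.\tag{4}$$

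*Step 3: repair along an EDF path.* Fix a chunk $z$ of large index. Let $b=\lceil4n/((\varsigma-\rho)T)\rceil$, which is bounded independently of $M$ and $n$. Take the $b$ consecutive blocks ending at $z$, and let $z_0=z-bT+1$ be their first chunk. It is likely that (4) holds for all of them; assume so.

Let $\mathcal H$ consist of their holes together with $z$. Put

$$n_2=\lfloor3n/4\rfloor,\qquad t_*=z_0+n,\qquad t^*=z+n_2.$$

Consider a path $s=v_0,v_1,\dots,v_r$ with $v_1,\dots,v_r\in F$ and $r\le a+1$. Let $N_i$ be the clock of $v_{i-1}\to v_i$. Let $x_i(t)$ be the least index of an unexpired chunk, possibly not yet born, that $v_i$ lacks. Define the nondecreasing functions

$$Q_i(t)=\#\{y\in\mathcal H:y\le t-n_1,\ y<x_i(t)\}.$$

Suppose $N_i$ rings at a time $t>t_*$ when $Q_{i-1}>Q_i$. Then some $y\in\mathcal H$ satisfies $x_i\le y<x_{i-1}$ and $y\le t-n_1$. The chunk $x_i$ lies in $[z_0,z]$, has age at least $n_1$, and is missing from $v_i$. By (4) it is a hole. It is held by $v_{i-1}$, so $v_i$ downloads it and $Q_i$ increases.

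Look at the last ring $t'\in(t_*,t]$ of $N_i$ at which $Q_i\ge Q_{i-1}$. If it exists, then $Q_i(t)\ge Q_{i-1}(t')+N_i(t',t]$. If not, $Q_i(t)\ge N_i(t_*,t]$. Iterating gives times $t_*\le u_0\le\dots\le u_r=t^*$ with

$$Q_r(t^*)\ge\mathbf 1\{u_0>t_*\}\,Q_0(u_0)+\sum_{i=1}^rN_i(u_{i-1},u_i].\tag{5}$$

The holes depend on the clocks, so we bound the last sum for all choices of the $u_i$ at once. Shrink each interval to $(\lceil u_{i-1}\rceil,\lceil u_i\rceil-1]$. This loses at most $r+1\le T/2$ units of time in total.

For fixed rounded times, the count is Poisson with mean at most $bT$. It falls $T/2$ below its mean with probability at most $e^{-T/(8b)}$. There are at most $\binom{bT+r}{r}$ rounded sequences, and this is at most $e^{T/(16b)}$ because $n/a$ is large. So it is likely that

$$\sum_{i=1}^rN_i(u_{i-1},u_i]\ge\varsigma(t^*-u_0)-T\tag{6}$$

for all choices of the $u_i$, simultaneously for any fixed family of at most $M$ such paths.

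We deduce that $Q_r(t^*)\ge|\mathcal H|$, in three cases.

- If $u_0=t_*$, the right side of (6) is at least $\varsigma bT-2n\ge\rho bT+1\ge|\mathcal H|$.
- If $u_0\ge z+n_1$, then $Q_0(u_0)=|\mathcal H|$.
- Otherwise put $w=z+n_1-u_0>0$. By (4), $|\mathcal H|-Q_0(u_0)\le\rho(w+T)+1$. The right side of (6) equals $\varsigma(w+n_2-n_1)-T$, which is at least $\varsigma w+T+1$.

Thus $z<x_r(t^*)$. Since $z$ is live at time $t^*$, the peer $v_r$ holds it.

*Step 4: conclusion.* By Lemma 1(4), paths of the above kind reach more than $2\beta M\ge\delta M$ peers. It is therefore likely that at least $\delta M$ peers hold $z$ at time $z+n_2$. Since $n_2+m<n$, Lemma 3 with $H=V$ and $J=\{z\}$ bounds the expected fraction of peers that never receive $z$ by $\operatorname{err}$. Averaging over $z$ proves (b). ∎

## 5 The two-degree system

Fix positive integers $r_1<r_2$ and positive proportions $\pi_1+\pi_2=1$. Let $G$ be a uniformly random simple graph on $M+1$ vertices with prescribed degrees. Asymptotically, a fraction $\pi_1$ of the vertices are *weak*, of degree $k_1=r_1g$, and a fraction $\pi_2$ are *strong*, of degree $k_2=r_2g$. Choose the source uniformly.

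SchedMix assigns LDF to the strong peers and EDF to the weak ones. The strong peers' share of the edge endpoints tends to

$$q=\frac{\pi_2r_2}{\pi_1r_1+\pi_2r_2}.$$

Let $g\to\infty$ and $\varsigma=\varsigma(g)\to0$ so that $\varsigma k_i/\log(1/\varsigma)\to\kappa_i\in(0,\infty)$. Write $k$ and $\kappa$ for the values of $k_i$ and $\kappa_i$ belonging to the source.

**Result 3.** *Fix $\zeta>0$. For all sufficiently large $g$, and then all sufficiently large $M$, the following hold with probability at least $1-\zeta$ over the graph and the source. They hold for every $n$ and either value of $\sigma$, and the constants in $\operatorname{err}$ do not depend on $M$ or $n$.*

| Strategy | Loss |
|---|---|
| Pure EDF | at least $1-\zeta$ |
| Pure LDF | between $\varsigma^{\kappa+\zeta}$ and $\varsigma^{\kappa-\zeta}+\operatorname{err}$ |
| SchedMix, if $q\kappa<1$ | at least $\varsigma^{q\kappa+\zeta}$ |
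| SchedMix, if $q\kappa>1$ | at most $\operatorname{err}$ |

*Proof.* We use Friedman's theorem [3, 4]: for fixed $g\ge3$, all nontrivial eigenvalues of a uniform simple $g$-regular graph have absolute value at most $2\sqrt{g-1}+o(1)$, with probability tending to one.

We also use two standard facts about the pairing model with bounded degrees [2]. The graph is simple with probability bounded away from zero. A uniform vertex lies on a cycle of bounded length with probability tending to zero.

Generate $G$ by the pairing model, and split the half-edges at each vertex into groups of size $g$. The groups form a $g$-regular pairing $G'$, which is simple whenever $G$ is. We have $A_G=P^{\mathsf T}A_{G'}P$, where $P$ is the incidence matrix of groups and vertices and $\|P\|^2=r_2$. With $\mathbf k$ the degree vector, Friedman's theorem gives

$$\Big\|A_G-\frac{\mathbf k\mathbf k^{\mathsf T}}{\sum_vk_v}\Big\|\le2r_2\sqrt g\tag{7}$$

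with probability tending to one. Hence $G$ is a $(K,g)$-expander for every choice of source, with $K$ depending only on the $r_i$ and $\pi_i$.

Let $X$ be either degree class, and let $q_X\in\{q,1-q\}$ be its share. Fix a small $\eta>0$. Applying (7) to $\mathbf 1_X$ shows that all but $O(M/(\eta^2g))$ vertices $v$ have $(q_X\pm\eta)k_v$ neighbours in $X$.

It also shows that the set $X_0$ of members of $X$ with fewer than $q_Xg/2$ neighbours in $X$ has size $O(M/g)$. Delete $X_0$, and then repeatedly delete any member of $X$ with at least $q_Xg/4$ deleted neighbours. At most $|X_0|$ further deletions occur. Otherwise, some set of $2|X_0|$ vertices would span at least $q_Xg|X_0|/4$ edges, whereas (7) allows only $O(\sqrt g\,|X_0|)$.

Each remaining vertex has at least $q_Xg/4$ remaining neighbours. After enlarging $K$, the remainder is therefore robust, even with $s$ removed. The deleted vertices meet $O(M)$ edges, so only $O(M/(\eta g))$ vertices have more than $\eta g$ deleted neighbours.

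Consequently, for all but an $O(1/(\eta^2g))$ fraction of sources, SchedMix has $\ell,\ell_*\in[(q-2\eta)k,(q+2\eta)k]$, and $s$ has a neighbour in a robust EDF set. For pure LDF we take $L=V$, so that $\ell=\ell_*=k$. Finally, $\varsigma g\to\infty$ and

$$(1-\varsigma)^\ell=\varsigma^{(\kappa+o(1))\ell/k},\qquad e^{-(1-\eta)\varsigma\ell_*}=\varsigma^{(1-\eta)(\kappa+o(1))\ell_*/k}.$$

Choose $\eta$ small. Result 2 gives the upper bounds. Result 1, applied with tolerance $\min\{\zeta,(1-\varsigma)^\ell/2\}$, gives the lower bounds. ∎

**Interpretation.** The threshold depends on the assignment through the share of edge endpoints held by LDF peers. The proof applies equally to the reversed assignment, with $1-q$ in place of $q$. For a given number of LDF peers, this share is largest when they have the highest degrees, which is the choice SchedMix makes.

## 6 Game theoretic argument

In the game of [9], the weak and strong classes are the two players, and each receives its average continuity. That paper argues, with a numerical illustration, that SchedMix is a Nash equilibrium. Result 3 and the remark after Result 1 decide this away from the threshold. Take $\zeta$ small, $g$ and $M$ large, and $n$ large enough that $\operatorname{err}$ is negligible.

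If $q\kappa>1$, both classes have vanishing loss under SchedMix. A deviation by either class produces a pure strategy, under which that class has loss bounded away from zero. So SchedMix is a strict equilibrium.

If $q\kappa<1$, the weak class loses at least $\varsigma^{q\kappa+\zeta}$ under SchedMix. Under pure LDF it loses $O(\varsigma^{\kappa-\zeta})$. It gains by deviating, so SchedMix is not an equilibrium.

## 7 Related Work

Zhou, Chiu and Lui [17] introduced the buffer recursion for the two rules, and a strategy that combines them inside each buffer. Ying, Srikant and Shakkottai [16] derived order-optimal buffer sizes for such a hybrid. Both works assume independent buffers and a fresh random recipient for each chunk. The recursion of [9] adds degrees, but it also averages over the peer fed by the server. The bottleneck in Result 1 is therefore absent from all three.

The closest rigorous precedent is the Interleave protocol of Sanghavi, Hajek and Massoulié [13]. It spreads most pieces by newest-first pushes and fills the gaps by oldest-first pulls, and that division of labour is their idea. They work on the complete graph, and every peer alternates between the two operations so that pulls do not disturb pushes. Here the graph has bounded degree, each peer follows one rule, and the two flows share the links.

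Bonald et al. [1] obtained optimal rate and delay for latest-useful pushing on the complete graph. Kim and Srikant [10] obtained near-optimal rate and logarithmic delay on sparse graphs with a specially designed schedule. Massoulié et al. [12] proved that random-useful forwarding is rate-optimal on edge-capacitated networks without deadlines.

Gopalan et al. [6] bounded the stability region of oldest-first forwarding. Gopalan and Stolyar [7] showed by a three-node example that it wastes cut capacity on duplicates. Step 2 of Result 1 is a large-network form of this effect. I know of no earlier theorem in which a population mixing the two rules has vanishing loss while both pure populations fail at every buffer length.

Several tools are adapted from elsewhere. Inequality (5) is the usual path representation of queues in series [5]. The bad sets in Lemma 2 are a time-dependent version of expander pruning, as in Upfal [15]. The link between newest-version gossip and first passage percolation appears in [11].

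## 8 Discussion

In the regime studied here, the boon of heterogeneity is a difference in what can be delivered at all. It has a threshold, set by the number of LDF neighbours of the source.

Three questions remain open.

1. For fixed $\varsigma$, our bounds leave a gap between $(1-\varsigma)^\ell$ and $e^{-\varsigma\ell}$. It comes from chunks that leave the source out of order, which Lemma 2 does not follow. I expect the first expression to be correct on random graphs of large degree.
2. For unrestricted EDF, the buffer bound $O(M\log M)$ is probably far from the truth. The obstacle is that a chunk can influence newer chunks through the EDF peers, and the request window removes this feedback.
3. We have not treated a moving server, or the Barabási–Albert and Watts–Strogatz graphs simulated in [9].

## Appendix

### A.1 Proof of Lemma 1

(1) Each entry of $W\mathbf 1_S$ is at most $d/(8K)$. Thus $(A-W)\mathbf 1_S$ is at least $d/(8K)$ on $\Gamma(S)$. By (1), $|\Gamma(S)|(d/8K)^2\le K^2d|S|$.

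(2) Use $\|A\mathbf 1_S\|\le K\sqrt{d|S|}+Kd|S|/\sqrt M$.

(3) If $|S|\le M/(4K^2)$, then

$$\mathbf 1_S^{\mathsf T}A\mathbf 1_S\le\big(d/(4K)+K\sqrt d\big)|S|\le d|S|/(2K),$$

and robustness gives the claim. Otherwise $\sqrt{|S|M}\le2K|S|$, and

$$\mathbf 1_S^{\mathsf T}A\mathbf 1_{H\setminus S}\ge\big(\delta d/K-2K^2\sqrt d\big)|S|\ge\delta d|S|/(2K).$$

(4) The balls $H_j$ about $v$ in $G[H]$ satisfy $H_j\subseteq\Gamma(H_{j+1})$. If $|H_a|\le2\beta M$, part (1) gives $1\le\theta^a|H_a|<1$, a contradiction. ∎

### A.2 Proof of Lemma 2

*Open links.* Let $Z_t=\emptyset$ for $t<z+1$. For $t\ge z+1$, let $Z_t$ consist of $s$ and the vertices reachable from it along links that ring in order during $(z+1,t]$. Only vertices in $Z_t$ can hold a chunk newer than $z$.

We define a process $Y$ on $[z,z+a]$, and classify the links $v\to u$ with $u\in L$ and $v\in L\cup\{s\}$ as open or closed.

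- If $\sigma=0$, put $Y=Z$. The link is *open* when $v\notin Z_t$.
- If $\sigma=a$, let $Y_t$ record which chunks newer than $z$ each peer holds. The link is *open* when $u$ holds every chunk newer than $z$ that $v$ holds.

In the second case, EDF peers hold no chunk of index at least $z$ before time $z+a$, and LDF peers give newer chunks priority. So in both cases $Y$ is determined by the rings after time $z$.

Also in both cases, a link is open whenever $v\notin Z_t$, and a ring on an open link leaves $Y$ unchanged. After such a ring, $u$ holds $z$ if $v$ does.

Conditionally on the whole path of $Y$, the rings on open links are independent Poisson processes of rate $\varsigma$ on the open times. To see this, construct the clocks from two independent families, using the second on a link exactly while it is open. This predictable switching preserves the law of the clocks, and $Y$ depends on the first family alone.

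Call a peer a *carrier* once it has been reached from $s$ by open rings in order after time $z$. Let $\mathcal C_z$ be the set of carriers at time $z+a$. When $\sigma=a$, put $U=\emptyset$.

*Calm steps.* Put

$$t_0=z+1-\eta/10,\qquad\tau=4KB/(\varsigma d).$$

Divide $(t_0,z+a]$ into consecutive *steps* of length $\tau$, discarding any remainder. A link is *usable* in a step if it is open for at least half of it. Let $D_j$ be the set of $v\in L$ with more than $d/(4K)$ links into $L$ that are unusable in step $j$. Call step $j$ *calm* if $|D_j|\le\beta M$. All these objects are determined by $Y$.

We have $D_j\subseteq Z_{t_0+j\tau}$. Hence $D_j=\emptyset$ for $j\le j_0:=\lfloor\eta/(10\tau)\rfloor$, and $j_0\ge3$ for large $\Lambda$. The Yule bound gives $\mathrm E|D_j|\le e^{4K^2Bj}$.

Let $\mathcal E$ be the event that $|D_j|\le\theta^{-j/2}$ for all $j$. For large $\Lambda$, Markov's inequality gives

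$$\mathrm P(\mathcal E^c)\le\sum_{j>j_0}\big(e^{4K^2B}\theta^{1/2}\big)^j\le2d^{-\eta/(40\tau)}\le d^{-2}e^{-\varsigma Kd}.\tag{8}$$

Let $J_1$ be the largest integer with $\theta^{-J_1/2}\le\beta M$. On $\mathcal E$, the first $J_1$ steps are calm. They fit before time $z+a$, and $\theta^{J_1}M<1/2$ for large $M$. If $\sigma=0$, select these $J=J_1$ steps.

If $\sigma=a$, select the first $J=a$ calm steps. We check that they exist with probability at least $1-e^{-M}$. Let $\mathcal N$ count the rings on closed links within $L$ during $(z,z+a]$. Each such ring delivers a chunk newer than $z$, so $\mathcal N\le aM$.

The compensator $\Theta$ of $\mathcal N$ is $\varsigma$ times the total closed time of these links. The exponential martingale gives $\mathrm E\exp((1-e^{-1})\Theta-\mathcal N)\le1$. Thus $\Theta\le4aM$ with probability at least $1-e^{-M}$.

A step that is not calm contributes at least $\varsigma\cdot\beta M\cdot\frac d{4K}\cdot\frac\tau2=\beta BM/2$ to $\Theta$. So at most $8a/(\beta B)$ steps are not calm. There are $\lfloor(t_1-t_0)/\tau\rfloor$ steps in all, where $t_1=z+a$. For large $\Lambda$, at least $a$ of them are therefore calm.

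*Bad sets.* Condition on a path of $Y$ for which $\mathcal E$ holds and the selected steps $j_1<\dots<j_J$ exist. Then

$$|D_{j_i}|\le\min\{\beta M,\theta^{-i/2}\}.$$

Indeed, $j_i=i$ for $i\le J_1$, and $\beta M<\theta^{-i/2}$ for $i>J_1$. Moreover $D_{j_i}=\emptyset$ for $i\le3$. Define backwards

$$P_J=U,\qquad P_{i-1}=D_{j_i}\cup\Gamma(P_i).$$

By Lemma 1(1) and induction, every $P_i$ has at most $2\beta M$ members, and

$$|P_0|\le\theta^J|U|+\sum_{i\ge4}\theta^{i-1}\theta^{-i/2}<1.$$

So $P_0$ is empty. Since $L$ is robust, each $v\in L\setminus P_{i-1}$ has at least $d/(2K)$ links into $L\setminus P_i$ that are usable in step $j_i$.

*Growth.* Let $S\subseteq L\setminus P_{i-1}$ be a set of carriers at the start of step $j_i$, with $1\le|S|\le\delta M$. For $u\in L\setminus P_i$, let $y_u$ count the usable links from $S$ to $u$. Put $p=\varsigma\tau/2=2KB/d$. Then $\sum_upy_u\ge B|S|$, and Lemma 1(2) gives

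$$\sum_up^2y_u^2\le8K^4B^2(1/d+\delta)|S|\le B|S|.$$

Given $Y$ and the earlier open rings, the peers $u$ receive an open ring from $S$ in this step independently. Each does so with probability at least $1-e^{-py_u}\ge py_u/(1+py_u)$. By Cauchy–Schwarz, their expected number is at least

$$\frac{(\sum_upy_u)^2}{\sum_upy_u+\sum_up^2y_u^2}\ge\frac{B|S|}2.$$

By Chernoff's bound, the step ends with at least $2|S|$ carriers outside $P_i$, except with probability $e^{-B|S|/16}$.

Let $\nu$ count the neighbours of $s$ in $L$ whose link from $s$ rings during $(z,t_0]$. These links are open throughout that period, so these peers are carriers, and they lie outside $P_0=\emptyset$. Given $Y$, the variable $\nu$ is binomial with parameters $\ell_*$ and $1-e^{-x}$, where $x=\varsigma(1-\eta/10)$.

Given $\nu\ge1$, the probability that a doubling fails while there are at most $\delta M$ carriers is at most

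$$\sum_{i\ge0}e^{-B2^i\nu/16}\le(\eta/20)^\nu.$$

If none fails, then either $|\mathcal C_z|>\delta M$, or there are at least $2^J$ carriers outside $P_J=U$. For $\sigma=0$, both alternatives imply $\mathcal C_z\not\subseteq U$. For $\sigma=a$, both imply $|\mathcal C_z|>\delta M$, since $2^a\ge M$.

Using $e^x-1\le2x$, we obtain

$$\mathrm E(\eta/20)^\nu=e^{-x\ell_*}\big(1+\tfrac\eta{20}(e^x-1)\big)^{\ell_*}\le e^{-(1-\eta/5)\varsigma\ell_*}.$$

By (8), for large $M$ the total failure probability is at most $e^{-(1-\eta/5)\varsigma\ell_*}+2d^{-2}e^{-\varsigma Kd}$. Since $1\le\ell_*\le Kd$ and $\varsigma\ge1/d$,

$$\rho_0-e^{-(1-\eta/5)\varsigma\ell_*}\ge\frac{3\eta}{10d}\,e^{-\varsigma Kd}\ge2d^{-2}e^{-\varsigma Kd}.$$

This proves both statements. ∎

### A.3 Proof of Lemma 3

Let $S$ be the current set of members of $H$ holding no chunk of $J$. It can only shrink during $[t_0,t_0+m]$. Let $n_u$ be the number of live chunks held by $u$.

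Let $u\in S$, and let $v\in H$ be a neighbour of $u$. A ring of $v\to u$ delivers a chunk whenever $v\notin S$ or $n_v>n_u+\sigma'$. For the second condition with $H=V$, note that at most $\sigma$ live chunks have age below $\sigma$. When $H$ consists of EDF peers, none of them holds such a chunk.

Put

$$\lambda_0=\frac\delta{4K^2},\qquad\lambda=\frac{\lambda_0}{\sigma'+1},\qquad f_u=e^{-\lambda n_u}\mathbf 1\{u\in S\},\qquad\Phi=\sum_{u\in H}f_u.$$

Call a link $v\to u$ within $H$ *steep* if $f_u>0$ and $f_v\le e^{-\lambda_0}f_u$. A ring on a steep link delivers a chunk, and so lowers $\Phi$ by at least $\lambda f_u/2$. No download raises $\Phi$.

Let $h=\delta d/(2K)$. Applying Lemma 1(3) to the level sets $\{f>y\}$ and integrating over $y>0$ gives

$$\sum_{\{u,v\}\text{ an edge in }H}|f_u-f_v|\ge h\Phi.$$

Links $v\to u$ with $f_v<f_u$ that are not steep contribute at most $\lambda_0Kd\,\Phi=h\Phi/2$. Hence the sum of $f_u$ over steep links is at least $h\Phi/2$. Between integer times, the drift of $\Phi$ is therefore at most $-\varsigma h\lambda\Phi/4$.

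At an integer time one chunk expires, which multiplies $\Phi$ by at most $e^\lambda$. Initially $\Phi\le M$, and always $|S|\le e^{\lambda n}\Phi$. Since $n/20\le m\le n$, at time $t_0+m$ we have

$$\mathrm E|S|\le M\exp\big(\lambda n(2-\varsigma h/80)\big).$$

For large $\Lambda$ we have $\lambda_0(\varsigma h/80-2)\ge2$, which gives the stated bound. ∎
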